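\documentclass[onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Weight Collapse in Minkowski Weighted $k$-Means: Exact Optima, a Limit Law, and the Noise Features that Survive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the within-cluster dispersions are held fixed, the exponent $p>1$ of Minkowski weighted $k$-means ($mwk$-means) decides how evenly the weights are spread over the $m$ features. We ask what the weights become when the dispersions are those of an optimal clustering. We show that, for every $p$, they collapse onto one feature per cluster as $k$ grows. On the uniform cube we solve the problem exactly: for all large $k$, the only optimal clusterings consist of $k$ equal parallel slabs. This persists in growing dimension up to a sharp threshold, which is $k\sim\sqrt m$ for $p=2$. For a general density, and for samples from it, the optimal objective has order $k^{-p}$ in every fixed dimension, and one variational problem describes both its constant and the selected features. We then study which noise features are removed by the rescaling used in Cluster-Adaptive Feature Extraction (CAFE). Let $h$ be the peak density of an independent feature, and let the other features fill a box with shortest side $L$. The feature is eliminated if $hL<1$, and it dominates a positive proportion of the data if $hL>p+2$. Both constants are best possible.
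\end{abstract}

\section{Introduction}

The outcome of a cluster analysis depends on how much each feature contributes to the distance between points. Classical $k$-means leaves this choice to the user. Feature-weighted methods make it part of the optimisation, using either one weight vector for the whole data set \cite{huang} or one for each cluster \cite{chan,friedman}. Minkowski weighted $k$-means ($mwk$-means) \cite{mirkin} is of the second kind, and its weights act as rescaling factors in an $\ell_p$ distance.

De Amorim and Makarenkov \cite{source} recently wrote the $mwk$-means objective as a sum of power means of within-cluster dispersions. They concluded that $p$ moves the method between selective and uniform use of the features, and that highly dispersed features are suppressed. On this basis they proposed Cluster-Adaptive Feature Extraction (CAFE), which multiplies each data point by the weights of its cluster before extracting features.

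These conclusions take the dispersions as given. However, $mwk$-means also chooses the clusters, and a power mean of negative order becomes small as soon as one of its arguments does. The method can therefore profit from making a cluster thin in a single feature, whether or not that feature is informative. This raises the question studied here: \emph{which weights does an optimal clustering produce, and which features receive them?} We answer it when the number of clusters is large.

Our contributions are: (i) a bound showing that the weights collapse in every clustering whose objective is $o(k^{-p/2})$; (ii) the exact optimum on the uniform cube, with a sharp threshold in $k$ and $m$ (Theorem~\ref{thm:exact}); (iii) a limit law for the objective and the weights under a general density, which also holds for samples of size $n$ when $k\log k=o(n)$ (Theorem~\ref{thm:limit}); and (iv) conditions, with best possible constants, under which a noise feature is eliminated or survives, together with their consequences for CAFE (Theorem~\ref{thm:noise} and Corollary~\ref{cor:cafe}).

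\section{Related work}

\subsection{Minkowski weighted $k$-means}

Fix $p>1$ and $m\ge2$, and put $q=p/(p-1)$. Let $\mu$ be a probability measure on $\R^m$ with a finite $p$-th moment. A \emph{solution} consists of a Borel partition $S=\{S_1,\dots,S_k\}$, in which empty clusters are allowed, centres $z_l\in\R^m$, and weights $w_{lv}\ge0$ with $\sum_v w_{lv}=1$. Its objective is
\[
W=\sum_{l=1}^k\int_{S_l}d(x,z_l)\,d\mu(x),\qquad d(x,z_l)=\sum_{v=1}^m w_{lv}^p|x_v-z_{lv}|^p .
\]
We write $V_k(\mu)$ for the infimum of $W$. For the empirical measure of $n$ points, $nW$ is the criterion of \cite{mirkin}. The \emph{dominant feature} $v(l)$ of $S_l$ is the one with the largest weight, with ties broken by index.

Let $D_{lv}=\min_z\int_{S_l}|x_v-z|^p\,d\mu$. When these dispersions are positive, optimising the centres and weights of a clustering gives \cite[Lemma 1 and Proposition 2]{source}
\begin{equation}\label{eq:power}
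w_{lv}=\frac{D_{lv}^{-1/(p-1)}}{\sum_u D_{lu}^{-1/(p-1)}},\qquad
W=\sum_{l}\Big(\sum_v D_{lv}^{-1/(p-1)}\Big)^{1-p}.
\end{equation}
Clusters of mass zero contribute nothing. The weights and the objective of a clustering always mean those in \eqref{eq:power}.

It is well known that all the weight goes to one feature when the weights enter the objective linearly. Exponents above one and entropy penalties are used to avoid this \cite{huang,friedman}. Our results show that, for $mwk$-means, the same degeneracy returns at every $p>1$ as $k$ grows. The closest analyses of the weights are \cite{source} and that of Zhang and de Amorim \cite{zhang}. Both deduce that noise features have small weights from assumptions on the dispersions of the clustering at hand. We know of no published result that identifies the optimal clusterings, or their weights, from the distribution of the data.

\subsection{Quantisation with many clusters}

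For a fixed norm, the optimal $p$-th power error of a density with a finite moment of order above $p$ is asymptotic to a constant times $k^{-p/m}$ \cite{zador,bucklew,graf}. The asymptotically optimal cells are intervals for $m=1$ and, in the Euclidean plane, hexagons. Higher dimensions are the subject of Gersho's conjecture \cite{gersho}. Boutoille and Pag\`es \cite{boutoille} prove a limit law of this type for Bregman divergences, where the local metric varies but is prescribed. Canas, Poggio and Rosasco \cite{canas} give upper bounds for approximating a manifold by $k$ flats. In our problem each cell chooses its own metric, and these metrics degenerate in the limit.

We borrow three tools. The proof of Theorem~\ref{thm:exact} bounds each cell by an affine expression with a correction that largely cancels on summation, a strategy familiar from Hales's honeycomb theorem \cite{hales}. The proof of Theorem~\ref{thm:limit} uses Young measures \cite{ball}. It also uses Pierce's lemma in the following form \cite{luschgy}: for $1\le s<s'$ there is a constant $C$ such that, for every probability measure $\nu$ on $\R$ and every $j\ge1$, some set $Z$ of at most $j$ points satisfies
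\begin{equation}\label{eq:pierce}
\Big(\int \operatorname{dist}(x,Z)^s\,d\nu\Big)^{1/s}\le \frac Cj\Big(\int|x|^{s'}d\nu\Big)^{1/s'} .
\end{equation}

\section{Theoretical analysis}

We first explain why the weights collapse. We then determine the optimum exactly for uniform data, and asymptotically for a general density. Lebesgue measure is denoted by $|\cdot|$.

\subsection{Collapse of the Feature Weights}

A cluster that is thin in two features has little mass. Combined with \eqref{eq:power}, this restricts the weights of every clustering with a small objective.

\begin{proposition}\label{prop:collapse}
Let $\mu$ have a density whose two-dimensional marginals are bounded by $M$, and let $\eta>0$. In any clustering with objective $W$, outside clusters of total mass at most $2\eta$, every non-dominant weight is at most
\[
m^2\big(128\,M\,k\,W^{2/p}\eta^{-1-2/p}\big)^{q}.
\]
\end{proposition}
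\begin{proof}
For a cluster $S_l$ of mass $a>0$, let $\sigma_u=(D_{lu}/a)^{1/p}$ and $\omega=(\sum_u\sigma_u^{-q})^{1-p}$. The cluster contributes $a\omega$ to $W$. Hence, the clusters with $a<\eta/k$ or $\omega>W/\eta$ have total mass at most $2\eta$.

Take any other cluster, with dominant feature $v$, and let $u\ne v$. We have $\sigma_v\le m^{1/q}\omega^{1/p}$. By Markov's inequality, at least half of the mass of the cluster satisfies both $|x_v-z_{lv}|\le4\sigma_v$ and $|x_u-z_{lu}|\le4\sigma_u$. Thus $a\le128M\sigma_u\sigma_v$, and
\[
w_{lu}\le(\sigma_v/\sigma_u)^q\le(128M\sigma_v^2/a)^q .
\]
Substituting the bounds on $\sigma_v$, $\omega$ and $a$ gives the result.
\end{proof}

For fixed $\mu$, the weights therefore collapse whenever $W=o(k^{-p/2})$. This condition cannot be relaxed to $W=O(k^{-p/2})$, since a $\sqrt k\times\sqrt k$ grid in two features of the uniform cube has two weights tending to $1/2$. If $\mu$ has a finite moment of order above $p$, applying \eqref{eq:pierce} to one feature gives $V_k(\mu)=O(k^{-p})$. Collapse then occurs in every clustering within a factor $o(k^{p/2})$ of the optimum.

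\subsection{The Exact Optimum on Uniform Data}

In this section $\mu$ is uniform on $\Omega=[-\frac12,\frac12]^m$, so that all features are equally uninformative. Put
\[
c_p=\int_{-1/2}^{1/2}|x|^p\,dx=\frac{1}{2^p(p+1)},\qquad N=k^q+m-1,\qquad \theta=\frac{k^q}{N}.
\]
An \emph{equal-slab clustering} cuts one feature into $k$ equal intervals. By \eqref{eq:power}, it gives weight $\theta$ to that feature and $1/N$ to each of the others, and its objective is $c_pN^{1-p}$.

\begin{dfn}
Let $\psi(t)=(1+pt)(1-t)^{p-1}$. The \emph{critical weight} $\theta_p$ is the unique solution of $\psi(t)=1$ in $(0,1)$.
\end{dfn}

The solution exists and is unique because $\log\psi$ is strictly concave, vanishes at $0$ with derivative $1$, and tends to $-\infty$ at $1$. In particular, $\psi>1$ on $(0,\theta_p)$ and $\psi'<0$ on $[\theta_p,1)$.

We shall show that $\theta_p$ is the threshold for the optimality of equal slabs. Fix $\varepsilon>0$. In this section, positive constants $c,C$ may change from line to line and depend only on $p$ and $\varepsilon$, never on $k$ or $m$. Define
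\[
H(b)=\theta b^{-q}+1-\theta,\qquad G=H^{1-p},\qquad g(b)=bG(b),\qquad \ell(b)=(1+p\theta)b-p\theta ,
\]
with $G(0)=0$. Then $g(b)$ is the cost of a slab of width $b/k$ relative to one of width $1/k$, and $\ell$ is the tangent to $g$ at $1$. With $\varphi(b)=\theta b^{-q}/H(b)$, differentiation gives
\begin{equation}\label{eq:deriv}
G'=\frac{p\varphi G}{b},\qquad g'=(1+p\varphi)G,\qquad g''=\frac{p\varphi G}{b}\big(1+p\varphi-q(1-\varphi)\big).
\end{equation}
The first lemma treats $\theta$ as a free parameter.

\begin{lemma}\label{lem:scalar}
Let $\Delta(b,\delta)=(b-1)^2/(1+b)+b\delta$. There are constants $c_0,\tau>0$ and $b_1\ge2$ such that, for all $\theta\in[\theta_p+\varepsilon,1]$,
\begin{align}
b\,(H(b)+\tau)^{1-p}&\ge\ell(b)+c_0b &&(b\ge b_1),\label{eq:large}\\
b\,G(b(1+\delta))&\ge\ell(b)+c_0\Delta(b,\delta) &&(b\ge0,\ 0\le\delta\le1).\label{eq:tangent}
\end{align}
\end{lemma}
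\begin{proof}
As $b\to\infty$ and $\tau\to0$, the quantity $(1+p\theta)(H(b)+\tau)^{p-1}$ tends to $\psi(\theta)\le\psi(\theta_p+\varepsilon)<1$, uniformly in $\theta$. For suitable $b_1$ and $\tau$, the left side of \eqref{eq:large} is therefore at least $(1+c)(1+p\theta)b$. This proves \eqref{eq:large}.

If $\theta<1$, then $\varphi$ decreases from $1$ to $0$, $\varphi(1)=\theta$, and $g'=\psi(\varphi)/(1-\theta)^{p-1}$. Since $\theta>\theta_p$, the difference $g'(b)-g'(1)$ has the sign of $b-1$. Hence, $g(b)>\ell(b)$ for $b\ne1$. By \eqref{eq:deriv}, the inequality $\psi'(\theta)<0$ is equivalent to $g''(1)>0$. Both conclusions also hold for $\theta=1$, where $g(b)=b^{p+1}$. Thus $(g-\ell)/(b-1)^2$ extends to a positive continuous function of $(\theta,b)$ on $[\theta_p+\varepsilon,1]\times[0,b_1]$. Compactness and \eqref{eq:large} give \eqref{eq:tangent} for $\delta=0$.

Finally, $G$ is increasing and $G'\ge c$ on $[\frac12,4]$. This supplies the term $b\delta$ when $b\in[\frac12,2]$. For all other $b$, that term is absorbed because $b\delta\le6(b-1)^2/(1+b)$.
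\end{proof}

A cluster need not be a slab, and it can reduce its dispersion in many features at once. To measure this, let $A\subseteq\Omega$ be a cluster of volume $a>0$, with dispersions $D_u$ and dominant feature $v$. Put $\xi(x)=|x|^p/c_p-1$ and
\begin{gather*}
s_u=\Big(\frac{D_u}{c_pa}\Big)^{1/p},\qquad \delta=\frac{s_v}{a}-1,\qquad e_u=\frac1a\int_A\xi(x_u)\,dx,\\
E=\sum_{u\ne v}e_u,\qquad R=\sum_{u\ne v}(s_u^{-q}-1).
\end{gather*}
For a slab, $\delta=E=R=0$.

\begin{lemma}\label{lem:shape}
Let $\Lambda=\log(1/a)$. Then $\delta\ge0$ and
\begin{equation}\label{eq:coarse}
|E|\le C\sqrt{m\Lambda},\qquad R\le C\sqrt{m\Lambda}+C\Lambda a^{-q/2}.
\end{equation}
Moreover, there is a constant $\delta_0\in(0,1)$ such that $\delta\le\delta_0$ implies
\begin{equation}\label{eq:fine}
|E|\le C\sqrt{m\delta},\qquad R\le-\frac{E}{p-1}+C\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho_u$ be the density of the $u$-th coordinate of a uniform point of $A$, and let $\Lambda_u=\int\rho_u\log\rho_u\ge0$. Subadditivity of entropy gives $\sum_u\Lambda_u\le\Lambda$. Minkowski centres lie in $[-\frac12,\frac12]$, so Pinsker's inequality gives
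\[
|e_u|+|s_u^p-1|\le C\|\rho_u-1\|_1\le C\sqrt{\Lambda_u}.
\]
By Cauchy--Schwarz, this bounds $|E|$ by $C\sqrt{m\Lambda}$. It gives the same bound for the contribution to $R$ of the features with $s_u^p\ge\frac12$, and it shows that there are at most $C\Lambda$ other features.

Gibbs' inequality, applied to $\rho_u$ and the density proportional to $\exp(-|x-z_u|^p/s_u^p)$, where $z_u$ is the centre, gives $-\Lambda_u\le\log(Cs_u)$. Hence, for $u\ne v$,
\[
s_u^{-2}\le s_u^{-1}s_v^{-1}\le Ce^{\Lambda_u+\Lambda_v}\le C/a .
\]
Each remaining feature thus contributes at most $Ca^{-q/2}$ to $R$, which proves \eqref{eq:coarse}.

Now let $\rho$ be the joint density of the coordinates other than $v$, and put $\chi^2=\int(\rho-1)^2$ and $\chi_u^2=\int(\rho_u-1)^2$. The fibres of $A$ in direction $v$ have length $a\rho$. Among sets of a given length, an interval centred at $z$ minimises the integral of $|x-z|^p$. Together with Jensen's inequality for the measure $\rho\,dx$, this gives
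\[
s_v^p\ge a^p\int\rho^{p+1}\ge a^p\Big(\int\rho^2\Big)^p=a^p(1+\chi^2)^p .
\]
The functions $\rho_u-1$ are the projections of $\rho-1$ onto mutually orthogonal subspaces of $L^2$. Therefore,
\begin{equation}\label{eq:bessel}
\sum_{u\ne v}\chi_u^2\le\chi^2\le\delta .
\end{equation}
In particular $\delta\ge0$. Since $|e_u|\le C\chi_u$, we also obtain $|E|\le C\sqrt{m\delta}$.

The even function $z\mapsto\int_{-1/2}^{1/2}|x-z|^pdx$ has second derivative at least $p2^{1-p}$ for $|z|\le\frac12$. For these $z$, it follows that
\[
\int\rho_u(x)\big(|x-z|^p-|x|^p\big)dx\ge cz^2-p|z|\chi_u\ge-C\chi_u^2 .
\]
Thus $1+e_u-C\chi_u^2\le s_u^p\le1+e_u$. For small $\delta_0$, Taylor's theorem gives $s_u^{-q}-1\le-e_u/(p-1)+C\chi_u^2$. Summing over $u\neq v$ and using \eqref{eq:bessel} proves \eqref{eq:fine}.
\end{proof}

Put $b=ka$, $\bar\delta=\min(\delta,1)$ and $\Delta=\Delta(b,\bar\delta)$. By \eqref{eq:power}, the cluster contributes $c_pN^{1-p}\Gamma/k$ to the objective, where
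\[
\Gamma=b\Big(H(b(1+\delta))+\frac RN\Big)^{1-p}.
\]
For a cluster of volume zero we set $b=\delta=E=\Gamma=0$. We can now extend the tangent bound from slabs to all clusters, at the price of one additive term.

\begin{lemma}\label{lem:cell}
There are constants $c_1>0$ and $k_1$ such that, if $k\ge k_1$ and $\theta\ge\theta_p+\varepsilon$, every cluster satisfies
\[
\Gamma\ge\ell(b)+\frac{bE}{N}+c_1\Delta .
\]
\end{lemma}
\begin{proof}
Since $N\ge\max(m,k^q)$, we have $\sqrt m/N\le k^{-q/2}$. Fix $\eta>0$ so small that $\Delta<\eta$ implies $b\in[\frac12,2]$ and $\delta\le\delta_0$.

Suppose first that $\Delta<\eta$, and let $y=b(1+\delta)\in[\frac12,4]$. Convexity of $t\mapsto t^{1-p}$ and \eqref{eq:fine} give
\[
\Gamma\ge bG(y)+bH(y)^{-p}\,\frac{E-C\delta}{N}.
\]
Here $\delta\le2\Delta$, $|E|\le C\sqrt{m\Delta}$ and $|H(y)^{-p}-1|\le C|y-1|\le C\sqrt\Delta$. By \eqref{eq:tangent},
\[
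\Gamma\ge\ell(b)+\frac{bE}N+\big(c_0-Ck^{-q/2}\big)\Delta ,
\]
which suffices for large $k$.

Suppose now that $\Delta\ge\eta$. Then $c(1+b)\le\Delta\le2(1+b)$, and \eqref{eq:coarse} gives
\[
\frac{b|E|}{N}\le Ck^{-q/2}\,b\sqrt{\log(k/b)}\le Ck^{-q/2}\sqrt{\log k}\;\Delta .
\]
It is therefore enough to prove $\Gamma-\ell(b)\ge c\Delta$. Let $b_0=p\theta_p/(2p+2)$. If $b\le b_0$, then $\ell(b)\le-p\theta_p/2$ and $\Gamma\ge0$, so the claim holds. If $b>b_0$, then \eqref{eq:coarse} gives $R/N\le\tau_k:=Ck^{-q/2}\log k$, and hence
\[
\Gamma\ge b\big(H(b(1+\bar\delta))+\tau_k\big)^{1-p}.
\]
For $b\le b_1$, the value of $H$ here is at least $(2b_1)^{-q}$. The right side is then at least $bG(b(1+\bar\delta))-C\tau_k$, and \eqref{eq:tangent} proves the claim for large $k$. For $b>b_1$, the claim follows from \eqref{eq:large} once $\tau_k\le\tau$, because $H$ is decreasing.
\end{proof}

The terms $bE/N$ sum to zero if all clusters have the same dominant feature. Otherwise they need not do so. However, slabs in different directions intersect, so disjoint clusters with different dominant features cannot all be close to slabs. The next lemma quantifies this. A subscript $l$ refers to the cluster $S_l$.

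\begin{lemma}\label{lem:cross}
Let $\Omega_v$ be the union of the clusters with dominant feature $v$, and let $\pi_v=|\Omega_v|$. Then
\[
\sum_v\pi_v(1-\pi_v)\le C\sum_l a_l\bar\delta_l .
\]
A cluster with $a_l>0$ and $\delta_l=0$ is a slab, up to a null set.
\end{lemma}
\begin{proof}
Discard the clusters of volume zero. For $v=v(l)$, let $P_l\subset\R^m$ be the box given by $|x_v-z_{lv}|\le a_l/2$ and $|x_u|\le\frac12$ for $u\ne v$. Since $|P_l|=|S_l|$,
\begin{equation}\label{eq:symdiff}
c_pa_l^{p+1}\big((1+\delta_l)^p-1\big)=D_{lv}-\int_{P_l}|x_v-z_{lv}|^pdx
=\int_{S_l\triangle P_l}\Big||x_v-z_{lv}|^p-(a_l/2)^p\Big|\,dx .
\end{equation}
This proves the last assertion.

Let $K_l=\{x\in\Omega:|x_v-z_{lv}|\le a_l/4\}$, so that $a_l/4\le|K_l|\le a_l/2$. We have $|K_l\setminus S_l|\le Ca_l\bar\delta_l$. This follows from \eqref{eq:symdiff} if $\delta_l\le1$, and is trivial otherwise. Put
\[
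B_v=\bigcup_{v(l)=v}K_l,\qquad r_v=\sum_{v(l)=v}|K_l\setminus S_l| .
\]
Then $|B_v\setminus\Omega_v|\le r_v$. As the clusters are disjoint, we also have $|B_v|\ge\pi_v/4-r_v$. Membership of $B_v$ depends only on $x_v$. By shrinking or enlarging $B_v$, we obtain a set $B_v'\subseteq\Omega$ that depends only on $x_v$ and satisfies $|B'_v|=\pi_v/4$ and $|B_v'\setminus\Omega_v|\le2r_v$.

The sets $B_v'$ are independent events under $\mu$. The points that lie in exactly two of them therefore have volume
\[
\sum_{u<v}\frac{\pi_u\pi_v}{16}\prod_{t\ne u,v}\Big(1-\frac{\pi_t}4\Big)\ge\frac3{64}\sum_{u<v}\pi_u\pi_v=\frac{3}{128}\sum_v\pi_v(1-\pi_v).
\]
Since the $\Omega_v$ are disjoint, each such point belongs to some $B_v'\setminus\Omega_v$. This volume is thus at most $2\sum_vr_v\le C\sum_la_l\bar\delta_l$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every $p>1$ and $\varepsilon>0$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all $m\ge2$. Let $\mu$ be uniform on $\Omega$, and let $\theta=k^q/(k^q+m-1)$.
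\begin{enumerate}
\item[(a)] If $\theta\ge\theta_p+\varepsilon$, then
\[
V_k(\mu)=\frac{1}{2^p(p+1)\,(k^q+m-1)^{p-1}} .
\]
Up to null sets and labelling, the optimal clusterings are exactly the $m$ equal-slab clusterings.
\item[(b)] If $\theta\le\theta_p-\varepsilon$, then the equal-slab clusterings are not optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take any clustering. Since $\sum_lb_l=k$ and $\ell$ is affine, $\sum_l\ell(b_l)=k$. Moreover,
\[
\frac1k\sum_lb_lE_l=\sum_u\int_{\Omega\setminus\Omega_u}\xi(x_u)\,dx .
\]
The function $\xi$ is bounded and has mean zero, so the $u$-th integral has absolute value at most $C\min(\pi_u,1-\pi_u)\le 2C\pi_u(1-\pi_u)$. Using Lemmas~\ref{lem:cell} and~\ref{lem:cross}, and $a_l\bar\delta_l\le\Delta_l/k$, we obtain
\begin{equation}\label{eq:stability}
\frac{W}{c_pN^{1-p}}=\frac1k\sum_l\Gamma_l\ge1+\Big(c_1-\frac CN\Big)\frac1k\sum_l\Delta_l\ge1+\frac{c_1}{2k}\sum_l\Delta_l
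\end{equation}
for large $k$. Hence, equal slabs are optimal. In any optimal clustering, $b_l=1$ and $\delta_l=0$ for all $l$. By Lemma~\ref{lem:cross}, its clusters are slabs of width $1/k$ in a common direction.

(b) Concavity of $\log\psi$ gives $\psi(\theta)\ge1+c\theta$ on $(0,\theta_p-\varepsilon]$. Since $g(b)\le b(1-\theta)^{1-p}=(1+p\theta)b/\psi(\theta)$, it follows that
\[
g(b)-\ell(b)\le\theta(p-cb).
\]
Choose a constant $b_2>1$ such that $g(b_2)-\ell(b_2)\le-\theta$. On $[\frac12,1]$ we have $G\le1$ and $\varphi\le2^q\theta$, so $|g''|\le C\theta$ by \eqref{eq:deriv}. Let $t=(b_2-1)/(k-1)$, which is at most $\frac12$ for large $k$. Cut one feature into an interval of width $b_2/k$ and $k-1$ intervals of width $(1-t)/k$. For this clustering,
\[
\sum_l\Gamma_l-k=\sum_l\big(g(b_l)-\ell(b_l)\big)\le\theta\big(C(k-1)t^2-1\big),
\]
which is negative for large $k$.
\end{proof}

For fixed $p$ and $m$ we have $\theta\to1$ as $k\to\infty$, so part (a) gives the optimum for all but finitely many $k$. The features are exchangeable, yet every optimal clustering favours the same one in all its clusters, by a factor of exactly $k^q$. A weight ranking that is strong and consistent across clusters is therefore not, by itself, evidence of feature relevance.

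\subsection{A Limit Law for the Objective and the Weights}

For other densities, different clusters may select different features. From now on $m$ is fixed, and $\mu$ has a density and a finite moment of some order $p'>p$. We treat distributions and data sets together. A \emph{box} is a product of intervals, which may be unbounded.

\begin{dfn}
A sequence of probability measures $\mu_k$ is \emph{admissible} if its moments of order $p'$ are bounded and $\sup_U|\mu_k(U)-\mu(U)|\to0$, where $U$ ranges over unions of at most $k+m$ boxes.
\end{dfn}

The constant sequence $\mu_k=\mu$ is admissible. So are, almost surely, the empirical measures of the first $n=n_k$ points of an i.i.d.\ sequence from $\mu$, provided that $k\log k=o(n)$. Indeed, the moments converge by the strong law of large numbers. The sets $U$ cut out at most $(n+1)^{2m(k+m)}$ subsets of $n$ points. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{devroye}, the supremum exceeds $t$ with probability at most $8(n+1)^{2m(k+m)}e^{-nt^2/32}$. This is summable in $k$, since $k\log n=o(n)$.

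\begin{dfn}
A \emph{profile} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of non-negative integrable functions on $\R$. Its mass is $\|\lambda\|=\sum_v\int\lambda_v$. For $X\sim\mu$, let
\[
P_\lambda(t)=\EE\prod_{v=1}^m\big(1-t\lambda_v(X_v)\big)_+,\qquad
F(\lambda)=p\int_0^\infty t^{p-1}P_\lambda(t)\,dt,\qquad
Q=\inf_{\|\lambda\|\le1}F(\lambda).
\]
A profile of mass at most one is \emph{optimal} if it attains this infimum.
\end{dfn}

The function $k\lambda_v$ will describe the density, along feature $v$, of the centres of the clusters dominated by $v$. Let $U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of $X$. Then
\[
F(\lambda)=\EE\min_v\big(U_v/\lambda_v(X_v)\big)^p>0 .
\]
When $F(\lambda)$ is finite, the minimum is almost surely attained at a unique index, which we denote by $J_\lambda$. Since $F(c\lambda)=c^{-p}F(\lambda)$, every non-zero profile satisfies
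\begin{equation}\label{eq:homog}
F(\lambda)\ge Q\,\|\lambda\|^{-p}.
\end{equation}

Given a solution for $\mu_k$, we draw $X$ from $\mu_k$, and write $l$ for the index of its cluster and $J=v(l)$.

\begin{lemma}\label{lem:lower}
Let $\mu_k$ be admissible. Suppose that, along a subsequence, solutions for $\mu_k$ satisfy $(2k)^pW\to Q'<\infty$. Then $w_{lJ}\to1$ in probability, and there is a profile with $\|\lambda\|\le1$ and $F(\lambda)\le Q'$. If $Q'=Q$, then along a further subsequence $(X,J)$ converges in law to $(X,J_\lambda)$, and the proportion of clusters dominated by $v$ tends to $\int\lambda_v$.
\end{lemma}
\begin{proof}
Let $Z_v=\{z_{jv}:v(j)=v\}$, and put
\[
T=2k\,d(X,z_l)^{1/p},\qquad T_v=2k\operatorname{dist}(X_v,Z_v)\in[0,\infty].
\]
Then $\EE T^p=(2k)^pW$ and $T\ge w_{lJ}T_J$.

If $w_{lJ}\le1-\eta$, then two weights of $S_l$ are at least $\eta/m$. The event $\{w_{lJ}\le1-\eta,\ T\le t,\ \|X\|_\infty\le r\}$ is therefore covered by $k$ boxes, each of volume at most $(mt/(\eta k))^2(2r)^{m-2}$. The volume of their union tends to zero. So does its $\mu$-measure, by absolute continuity, and hence its $\mu_k$-measure. As $T$ and $X$ are tight, $w_{lJ}\to1$ in probability.

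Pass to a subsequence with the following three properties. First, the measures that put mass $1/k$ at $z_{jv}$ for each $j$ with $v(j)=v$ converge vaguely to measures $\nu_v$. Let $\lambda_v$ be the density of the absolutely continuous part of $\nu_v$, so that $\|\lambda\|\le1$. Second, each $T_v$, viewed as a function on $\R$, generates a Young measure \cite{ball}. This means that there is a probability kernel $Y_v$ such that $\phi(T_v)\to\int\phi(t)\,Y_v(\cdot,dt)$ weak-$*$ in $L^\infty(\R)$ for every continuous $\phi$ on $[0,\infty]$. Third, $(X,J,T,T_1,\dots,T_m)$ converges in law. We mark the limit with stars. Then $T^*\ge T^*_{J^*}$.

We claim that $X^*\sim\mu$ and that, given $X^*=x$, the $T_v^*$ are independent with laws $Y_v(x_v,\cdot)$. Finite sums of products of one-variable functions are dense in $L^1(\R^m)$. Hence, a product $\prod_v\phi_v(T_v(x_v))$ converges weak-$*$ to the product of the limits. Since $\mu$ has a density, this proves the claim when $\mu_k=\mu$. In general, the events $\{X_v>y_v,\ T_v>t_v\text{ for all }v\}$ determine the limit law, and each is the complement of a union of at most $k+m$ boxes. By admissibility, replacing $\mu$ with $\mu_k$ does not change the limit.

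The set $\{T_v<t\}\subseteq\R$ is a union of intervals of length $t/k$ centred at the points of $Z_v$. For every continuous $f\ge0$ of compact support, it follows that
\[
\int f(x)\,Y_v(x,[0,t))\,dx\le\liminf_k\int_{\{T_v<t\}}f\,dx\le t\int f\,d\nu_v .
\]
Comparing absolutely continuous parts, first for rational $t$, shows that for almost every $x$ and all $t>0$,
\begin{equation}\label{eq:factor}
Y_v(x,[t,\infty])\ge(1-t\lambda_v(x))_+ .
\end{equation}
Fatou's lemma and conditional independence now give
\begin{equation}\label{eq:chain}
Q'\ge\EE(T^*)^p\ge\EE(T^*_{J^*})^p\ge\EE\min_v(T_v^*)^p\ge F(\lambda)\ge Q .
\end{equation}

Suppose that $Q'=Q$, so that equality holds throughout \eqref{eq:chain}. By \eqref{eq:homog}, $\|\lambda\|=1$. No mass is then lost in the vague limits, which gives the assertion on proportions. Also, $T^*_{J^*}=\min_vT_v^*$ almost surely.

For $\mu$-almost every $x$, the number $t_x=1/\max_v\lambda_v(x_v)$ is finite, and the products over $v$ of the two sides of \eqref{eq:factor}, evaluated at $x_v$, agree for almost every $t$. For $t<t_x$ all factors are positive, so they agree individually. Given $X^*=x$, the vector $(\min(T_v^*,t_x))_v$ thus has the law of $(\min(U_v/\lambda_v(x_v),t_x))_v$. Its smallest entry is almost surely unique and below $t_x$. Hence, $(X^*,J^*)$ has the law of $(X,J_\lambda)$.
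\end{proof}

\begin{theorem}\label{thm:limit}
An optimal profile exists, $0<Q<\infty$, and every admissible sequence satisfies
\[
(2k)^p\,V_k(\mu_k)\longrightarrow Q .
\]
For any solutions with $W/V_k(\mu_k)\to1$, we have $w_{lJ}\to1$ in probability. Every subsequence has a further subsequence along which, for some optimal profile $\lambda$, the pair $(X,J)$ converges in law to $(X,J_\lambda)$ and the proportion of clusters dominated by $v$ tends to $\int\lambda_v$.
\end{theorem}
\begin{proof}
By \eqref{eq:pierce}, the sequence $(2k)^pV_k(\mu_k)$ is bounded. Lemma~\ref{lem:lower} then gives a profile $\lambda$ with $\|\lambda\|\le1$ and
\[
Q\le F(\lambda)\le\liminf_k(2k)^pV_k(\mu_k)<\infty .
\]
All the assertions follow from this and Lemma~\ref{lem:lower} once we show that the upper limit is at most $Q$.

Fix $\eta\in(0,\frac12)$ and $s\in(p,p')$. Let $\kappa$ be a profile of compactly supported step functions with $\|\kappa\|\le1-2\eta$. On each interval $I$ where $\kappa_v$ has a constant value $\gamma>0$, place $\lfloor k\gamma|I|\rfloor$ points at spacing $1/(k\gamma)$. Use each point as the $v$-th coordinate of a centre whose weight is entirely on feature $v$. Add at most $\lfloor\eta k\rfloor$ centres whose weight is entirely on feature $1$, obtained by applying \eqref{eq:pierce} to the first marginal of $\mu_k$. Assign every point to its nearest centre, and define $T$ as in the proof of Lemma~\ref{lem:lower}.

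The added centres ensure that $\mu_k(T>t)\le C_\eta t^{-s}$ for large $k$, where $C_\eta$ does not depend on $k$ or $\kappa$. The indicator of the points at distance more than $t/(2k)$ from the grid in feature $v$ converges weak-$*$ to $(1-t\kappa_v)_+$. The product argument in Lemma~\ref{lem:lower}, together with admissibility, gives $\limsup_k\mu_k(T>t)\le P_\kappa(t)$. Therefore,
\[
\limsup_k\,(2k)^pV_k(\mu_k)\le p\int_0^\infty t^{p-1}\min\big(P_\kappa(t),C_\eta t^{-s}\big)\,dt .
\]
Given any profile $\lambda'$ of mass at most one, let $\kappa$ tend to $(1-2\eta)\lambda'$ almost everywhere. By dominated convergence, the upper limit is at most $(1-2\eta)^{-p}F(\lambda')$. Letting $\eta\to0$ and minimising over $\lambda'$ completes the proof.
\end{proof}

Thus the classical rate $k^{-p/m}$ is replaced by $k^{-p}$ in every dimension. With many clusters, $mwk$-means performs hard feature selection within each cluster, whatever the value of $p$. The exponent still affects which features are selected, through the functional $F$.

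\subsection{Illustration of the Results}

Theorem~\ref{thm:exact} places the threshold for equal slabs at $k^q\sim m\,\theta_p/(1-\theta_p)$. Table~\ref{tab} evaluates it for three of the exponents used by CAFE.

\begin{table}[h]
\centering
\caption{The critical weight, and the asymptotic number of clusters above which equal slabs are optimal on the uniform cube. Decimals are rounded.}
\label{tab}
\begin{tabular}{lll}
\toprule
$p$ & $\theta_p$ & Threshold for $k$ as $m\to\infty$\\
\midrule
$1.5$ & $(\sqrt{33}-1)/6\approx0.791$ & $1.56\,m^{1/3}$\\
$2$ & $1/2$ & $m^{1/2}$\\
$3$ & $(5-\sqrt{13})/6\approx0.232$ & $0.45\,m^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

For $p=2$, the optimal value in the range of Theorem~\ref{thm:exact}(a) is $1/(12(k^2+m-1))$. In high dimension, a larger $p$ delays the onset of this regime, but the threshold remains sublinear in $m$.

\section{Noise Features and Cluster-Adaptive Feature Extraction}

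CAFE replaces a point $X\in S_l$ with $\tilde X=(w_{lv}X_v)_v$, with the aim of suppressing noise \cite{source}. For the solutions in Theorem~\ref{thm:limit}, the difference between $\tilde X$ and the projection of $X$ onto the $J$-th coordinate axis tends to zero in probability. In the limit, a feature therefore reaches the extraction step only through the clusters that it dominates.

\begin{dfn}
Feature $v$ is \emph{eliminated} if $\int\lambda_v=0$ for every optimal profile. It \emph{survives} if $\int\lambda_v>0$ for every optimal profile.
\end{dfn}

Let $f_v$ be the density of $X_v$. By \eqref{eq:homog}, an optimal profile has mass one, and $\lambda_v$ vanishes almost everywhere on $\{f_v=0\}$. Hence, $\int\lambda_v>0$ if and only if $\PP(J_\lambda=v)>0$. We model noise as a feature that is independent of all the others.

\begin{theorem}\label{thm:noise}
Let $X_m$ be independent of $(X_1,\dots,X_{m-1})$, and let the density of the latter vector be positive precisely on a box $I_1\times\dots\times I_{m-1}$. Put $h=\operatorname{ess\,sup}f_m$ and $L=\min_{u<m}|I_u|$, either of which may be infinite.
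\begin{enumerate}
\item[(a)] If $hL<1$, then feature $m$ is eliminated.
\item[(b)] If $hL>p+2$, then feature $m$ survives.
\end{enumerate}
Neither constant can be improved, even for $m=2$.
\end{theorem}
\begin{proof}
Let $\lambda$ be optimal, and put $\beta=\int\lambda_m$.

(a) Choose $u<m$ with $|I_u|=L$. Define $\lambda'$ by replacing $\lambda_m$ with $0$ and $\lambda_u$ with $\lambda_u+h\beta\one_{I_u}$. We have
\begin{equation}\label{eq:transfer}
\EE(1-t\lambda_m(X_m))_+\ge(1-th\beta)_+,\qquad (1-y)_+(1-y')_+\ge(1-y-y')_+\quad(y,y'\ge0),
\end{equation}
where the first inequality is Jensen's. By independence, $F(\lambda')\le F(\lambda)=Q$. Since $\|\lambda'\|=1-\beta(1-hL)$, inequality \eqref{eq:homog} forces $\beta=0$.

(b) Suppose that $\beta=0$. We bound $M=p\int_0^\infty t^pP_\lambda(t)\,dt$ from above by adding mass to the profile, and from below by removing mass.

Let $0<|B|<\infty$, and obtain $\lambda^\eta$ by setting $\lambda_m=\eta\one_B/|B|$. By independence,
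\[
P_{\lambda^\eta}(t)=P_\lambda(t)\big(1-\PP(X_m\in B)\min(1,\eta t/|B|)\big).
\]
By \eqref{eq:homog}, $F(\lambda)-F(\lambda^\eta)\le Q(1-(1+\eta)^{-p})\le p\eta Q$. Divide by $\eta$ and let $\eta\downarrow0$. Monotone convergence gives $M\,\PP(X_m\in B)/|B|\le pQ$. Taking the supremum over $B$ yields
\begin{equation}\label{eq:add}
hM\le pQ .
\end{equation}

There is some $u<m$ such that $\lambda_u>0$ almost everywhere on $I_u$. Otherwise, all the $\lambda_v(X_v)$ would vanish together with positive probability, and $F(\lambda)$ would be infinite. Let $B\subseteq I_u$ be a set of finite measure on which $\lambda_u\ge\gamma>0$. Subtracting $\eta\one_B$ from $\lambda_u$, with $\eta<\gamma/2$, increases $F$ by at least $Q((1-\eta|B|)^{-p}-1)$, again by \eqref{eq:homog}. The difference quotient of the $u$-th factor is at most $t\one_{\{t\le2/\gamma\}}$, so dominated convergence gives
\[
\EE\Big[\one_B(X_u)\;p\int_0^{1/\lambda_u(X_u)}t^p\prod_{v\ne u}(1-t\lambda_v(X_v))_+\,dt\Big]\ge pQ|B| .
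\]
Fix $X$ with $X_u\in B$. Under the probability density proportional to $t^p$ on $[0,1/\lambda_u(X_u)]$, the missing factor $1-t\lambda_u(X_u)$ has mean $1/(p+2)$. This factor and the product are both non-increasing in $t$. Chebyshev's integral inequality therefore gives $M\ge pQ|B|/(p+2)$. Letting $B$ increase to almost all of $I_u$, we obtain $M\ge pQL/(p+2)$. With \eqref{eq:add}, this implies $hL\le p+2$, which proves (b).

For sharpness, let $m=2$ and let $X_1$ be uniform on $[0,1]$, so that $L=1$. Given $h>1$, take $X_2$ uniform on $[0,1/h]$. Part (a), with the features exchanged, shows that feature $1$ is eliminated. Hence, feature $2$ survives, and the constant $1$ cannot be increased.

Given $h\in(1,p+2)$, let $f_2$ instead equal $h$ on an interval of length $\eta/h$, and $\eta$ on an adjacent interval of length $(1-\eta)/\eta$. The profile $(\one_{[0,1]},0)$ shows that $Q\le1/(p+1)$. Every profile of mass one with $\int\lambda_2=\beta$ satisfies
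\[
P_\lambda(t)\ge\big(1-(1-\beta)t\big)_+\max\{1-h\beta t,\ 1-\eta-\eta t\}.
\]
For small $\beta$, the first term of the maximum gives
\[
(p+1)F(\lambda)\ge(1-\beta)^{-p}\Big(1-\frac{ph\beta}{(p+2)(1-\beta)}\Big)=1+p\beta\Big(1-\frac h{p+2}\Big)+O(\beta^2).
\]
This exceeds $1$ for $0<\beta\le\beta_0$, where $\beta_0\in(0,1)$ depends only on $p$ and $h$. For $\beta\ge\beta_0$, the second term gives
\[
(p+1)F(\lambda)\ge(1-\beta_0)^{-p}\Big(1-\eta-\frac{\eta}{1-\beta_0}\Big),
\]
which exceeds $1$ for small $\eta$. Feature $2$ is then eliminated, so the constant $p+2$ cannot be decreased.
\end{proof}

Between the two constants, the examples show that both outcomes occur for the same value of $hL$. The next result applies the theorem and its proof to two settings that are common in experiments on feature weighting.

\begin{cor}\label{cor:cafe}
Let $\mu_k$ be admissible, and take solutions with $W/V_k(\mu_k)\to1$.
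\begin{enumerate}
\item[(a)] Let $\mu$ be supported on a product of intervals of length one, and suppose that some feature is not uniform on its interval. If feature $v$ is uniform on its interval and independent of the others, then $w_{lv}\to0$ and $\tilde X_v\to0$ in probability.
\item[(b)] Let $(X_1,\dots,X_{m-1})$ have a positive density on $\R^{m-1}$, such as that of a Gaussian mixture. If $X_m$ is independent of this vector, then $\liminf_k\PP(J=m)>0$. Thus feature $m$ has weight $1-o(1)$ on a positive proportion of the data.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Take $v=m$, and suppose that an optimal profile has $\beta=\int\lambda_m>0$. For any $u<m$, let $I_u$ be its unit interval and construct $\lambda'$ as in the proof of Theorem~\ref{thm:noise}(a), with $h=1$. That construction does not use positivity of the density, and it gives $\|\lambda'\|=1$ and $F(\lambda')\le F(\lambda)$. Wherever $\lambda_u(X_u)>0$ and $t>0$ is small enough, all factors are positive and the second inequality in \eqref{eq:transfer} is strict. Optimality therefore forces $\lambda_u=0$ almost everywhere for all $u<m$. By the first inequality in \eqref{eq:transfer}, $Q\ge1/(p+1)$.

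Now let $u$ be a non-uniform feature. The profile of mass one that uses only $u$, with $\lambda_u$ proportional to $f_u^{1/(p+1)}$, has
\[
F=\frac1{p+1}\Big(\int f_u^{1/(p+1)}\Big)^{p+1}<\frac1{p+1},
\]
by strict concavity. This contradiction shows that feature $m$ is eliminated. Theorem~\ref{thm:limit} now gives $\PP(J=m)\to0$ and $w_{lJ}\to1$, as required.

(b) Here $L=\infty$, so feature $m$ survives. If $\PP(J=m)$ tended to zero along a subsequence, Theorem~\ref{thm:limit} would give an optimal profile with $\PP(J_\lambda=m)=0$, which is impossible.
\end{proof}

Part (a) supports the practice of normalising bounded features by their ranges. It removes any fixed number of independent uniform noise features, with no assumption on within-cluster dispersions. Part (b) shows that, for Gaussian mixtures on a fixed scale, no independent noise feature is removed, however large its variance. This is consistent with the suppression bound of \cite[Theorem 4]{source}, because the optimal clustering creates clusters in which the noise feature is the least dispersed one. Part (b) does not cover normalisation by the sample range, which diverges for Gaussian features.

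\section{Conclusion}

We have described the weights of $mwk$-means at optimal clusterings with many clusters. For every exponent, they collapse onto one feature per cluster, outside a vanishing proportion of the data. On the uniform cube the optimum consists of equal parallel slabs, up to a sharp threshold in the dimension. For a general density, a variational problem describes the limiting objective and the selected features. It also shows that whether CAFE removes an independent noise feature depends on the peak density of that feature and on the ranges of the others.

Our results concern optimal and near-optimal solutions, and they do not describe every local minimum that the alternating algorithm may reach. We have not computed the constant $k_0$ in Theorem~\ref{thm:exact}. Natural next steps are to find the exact optimum for small $k$, and to decide whether the optimal profile is unique up to the symmetries of the distribution.

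\end{document}
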